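# A Short Proof of the Regret Bound for Online Learning with Randomized Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary user emulation (PUE) attacker never sees the reward of the channel it attacks, but it can listen to a different channel in the same time slot. The main result of Dabaghchian, Alipour-Fanid, Zeng, Wang and Auer is that an exponential-weights strategy for this setting, PROLA, has regret $O(\sqrt{TK\ln K})$ on $K$ channels over $T$ slots. We give a shorter proof. A three-line lemma shows that the classical first-order inequality for Hedge applies to the estimates of PROLA, however large they are, and one expectation then gives the bound. No centering, variance calculation or forced exploration is needed. The proof covers all parameter values and any number of observed channels, and it yields regret at most $\sqrt{2T(K-1)\ln K}$. The inequality as originally stated omits the cost of exploration and is false for that reason. We prove it with the missing term restored and smaller constants, and also in its original form when the exploration rate is small or zero.

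## I. Introduction

Secondary users of a cognitive radio network may transmit on a licensed channel only after sensing that its owner is silent. A PUE attacker imitates the owner during the sensing phase and so keeps them away. The attacked channel then carries no secondary traffic whether or not anyone wanted it, so the attacker can learn only by listening elsewhere.

Dabaghchian et al. [1] cast this as an online learning problem. Their Play and Random Observe Learning Algorithm (PROLA) attacks by exponential weights and observes one other channel at random. It has a learning rate $\eta$ and an exploration rate $\gamma$. Let $G_{max}$ be the total reward of the best channel and $R$ the expected regret. Their main theorem [1, Theorem 3] states that for $\gamma\in(0,1)$ and $\eta\le\gamma/(2(K-1))$,

$$R\le (e-2)(K-1)\frac{\eta}{1-\gamma}G_{max}+\frac{\ln K}{\eta(1-\gamma)}. \tag{1}$$

With $\gamma=1/2$ and a tuned $\eta$, they deduce [1, Corollary 2] that

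$$R\le 2\sqrt{2(e-2)}\,\sqrt{T(K-1)\ln K}. \tag{2}$$

The obstacle to such a bound is that a heavily attacked channel is seldom observed, so its reward estimate can be huge. The existing analysis caps the estimates by forced exploration, centers them, and bounds their variance. We use a more direct fact: a huge estimate occurs only on a channel that already has nearly all the weight, and normalization cancels nearly all of it. No channel's share of the weight can therefore grow quickly, and this is all that the analysis of Hedge needs.

The contributions of this paper are the following.

- We give a short, self-contained regret bound for the unchanged PROLA algorithm, valid for every $\eta>0$ and $\gamma\in[0,1)$.
- We show that (1) and (2) fail for the parameters given in [1], and we identify the missing term.
- We prove (1) exactly as written whenever $\gamma\le(e-\frac52)(K-1)\eta$. With $\gamma=0$, we prove (2) for every $T$, with the constant $\sqrt2$ in place of $2\sqrt{2(e-2)}\approx2.40$.
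- The same proof gives $\sqrt{2T\frac{K-1}{m}\ln K}$ when $m$ channels are observed in each slot.

Section II reviews earlier work and Section III fixes the model. Section IV contains the proof, Section V compares it with earlier proofs, and Section VI concludes. For completeness, the Appendix proves the accompanying lower bound by the standard argument.

## II. Related Work

### A. PUE Attacks in Cognitive Radio Networks

The model and the algorithm are due to [1], whose arXiv version we follow. That paper also analyzes a second algorithm, POLA, for an attacker that cannot attack and observe in the same slot. We do not revisit POLA.

### B. Multi-armed Bandit Problems

The potential argument we use is that of Hedge, by Freund and Schapire [2]. Its version for rewards and its combination with importance-weighted estimates come from Auer et al. [3], [4], as does the method for the lower bound. Following the potential along the direction of the update is also a known technique, used for bandits by Abernethy, Lee and Tewari [5].

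### C. Feedback Graphs Without Self-Loops

The closest work is by Alon et al. [6]. For the loopless clique, where the learner sees every action except its own, they prove regret $5\sqrt{T\ln K}$. They shift the estimates to obtain a second-order bound containing the factor $q(j)(1-q(j))$, where $q$ is the vector of normalized weights [6, Lemma 4]. The insight that $1-q(j)$ offsets the small probability of observing $j$ is theirs. The proof in [1] takes the same route.

Later work treats missing self-loops in other ways. Zimmert and Lattimore [7] and Eldowa et al. [8] use a separate estimator for an action of probability above $1/2$. Lee, Luo and Zhang [9] add a log-barrier to the regularizer to allow arbitrary shifts, and the recent small-loss bounds of Zhang et al. [10] also use a hybrid regularizer. Lattimore and Szepesvári [11, Theorem 17] bound the minimax regret of the loopless clique by $\sqrt{2T\ln K}$, using minimax duality and a Bayesian analysis of Thompson sampling. Esposito et al. [12] handle general stochastic feedback graphs up to logarithmic factors. These works address other or broader settings and do not analyze PROLA.

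*Our new ingredient is Lemma 1, which weakens the hypothesis of the first-order Hedge inequality from $z(j)\le b$ to $(1-q(j))z(j)\le b$. We know of no earlier use of this form of the inequality.*

## III. System Model and Problem Formulation

### A. Channels and Rewards

There are $K\ge2$ channels and $T\ge1$ slots. Attacking channel $j$ in slot $t$ earns $x_t(j)\in[0,1]$. As in [1], the rewards are arbitrary, fixed in advance, and unknown to the attacker.

### B. Attacker

In slot $t$ the attacker chooses a channel $I_t$ and earns $x_t(I_t)$ without seeing it. It then sees the rewards of $m$ other channels, where $1\le m\le K-1$. Unless stated otherwise, $m=1$.

### C. Problem Formulation

Define

$$G_{max}=\max_j\sum_{t=1}^T x_t(j),\qquad G_{avg}=\frac1K\sum_{j=1}^K\sum_{t=1}^T x_t(j),$$

and let $j^*$ attain the maximum. The attacker seeks to minimize the expected regret

$$R=G_{max}-\mathbf E\Big[\sum_{t=1}^T x_t(I_t)\Big].$$

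We write $\langle u,v\rangle=\sum_j u(j)v(j)$.

## IV. Online Learning-Based Attacking Strategy

### A. The PROLA Algorithm and Its Regret

Algorithm 1 is the algorithm of [1] with a wider range of parameters.

---

**Algorithm 1: PROLA [1]**

**Parameters:** $\gamma\in[0,1)$ and $\eta>0$.

**Initialization:** $\omega_1(j)=1$ for all $j$.

**For each** $t=1,\dots,T$:

1. Let $W_t=\sum_j\omega_t(j)$, $\;q_t(j)=\omega_t(j)/W_t$, and $p_t(j)=(1-\gamma)q_t(j)+\gamma/K$.
2. Draw $I_t\sim p_t$ and attack it.
3. Draw $J_t$ uniformly from the other $K-1$ channels and observe $x_t(J_t)$.
4. For every $j$, let
$$\hat x_t(j)=\frac{(K-1)\,x_t(j)}{1-p_t(j)}\,\mathbf 1\{J_t=j\},\qquad \omega_{t+1}(j)=\omega_t(j)\,e^{\eta\hat x_t(j)}.$$

---

All weights are positive, so $p_t(j)<1$ even when $\gamma=0$. Given the past, channel $j$ is observed with probability $(1-p_t(j))/(K-1)$. Hence $\hat x_t$ has conditional mean $x_t$. The algorithm has finitely many possible runs, so all expectations are finite.

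**Theorem 1.** *For every $K\ge2$, $T\ge1$, $\eta>0$, $\gamma\in[0,1)$ and every assignment of rewards, Algorithm 1 satisfies*

$$R\le\frac{(K-1)\eta}{2}\,G_{max}+\frac{\ln K}{\eta}+\gamma\,(G_{max}-G_{avg}). \tag{3}$$

The proof uses one lemma.

**Lemma 1.** *Let $q$ be a probability vector and $b>0$. If $z(j)\ge0$ and $(1-q(j))z(j)\le b$ for all $j$, then*

$$\ln\sum_j q(j)e^{z(j)}\le\frac{e^b-1}{b}\,\langle q,z\rangle.$$

*Proof of Lemma 1.* Let $F(s)=\ln\sum_j q(j)e^{sz(j)}$ for $s\in[0,1]$. Jensen's inequality gives $F(s)\ge s\langle q,z\rangle\ge s\,q(j)z(j)$ for every $j$, so $sz(j)-F(s)\le sb$. Therefore

$$F'(s)=\sum_j q(j)z(j)\,e^{sz(j)-F(s)}\le e^{sb}\langle q,z\rangle .$$

Integrate over $[0,1]$ and use $F(0)=0$. ∎

*Proof of Theorem 1.* Put $b=(K-1)\eta/(1-\gamma)$ and $c=b/(e^b-1)$. Since $1-p_t(j)\ge(1-\gamma)(1-q_t(j))$, Lemma 1 applies to $q=q_t$ and $z=\eta\hat x_t$. It gives $\eta\langle q_t,\hat x_t\rangle\ge c\ln(W_{t+1}/W_t)$. Summing over $t$, and using $W_1=K$ and $W_{T+1}\ge\omega_{T+1}(j^*)$, we get

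$$\sum_{t=1}^T\langle q_t,\hat x_t\rangle\ge c\Big(\sum_{t=1}^T\hat x_t(j^*)-\frac{\ln K}{\eta}\Big). \tag{4}$$

The estimates are conditionally unbiased and $q_t$ is determined by the past. Taking expectations therefore yields

$$H:=\mathbf E\sum_{t=1}^T\langle q_t,x_t\rangle\ge c\Big(G_{max}-\frac{\ln K}{\eta}\Big)\ge\Big(1-\frac b2\Big)G_{max}-\frac{\ln K}{\eta}. \tag{5}$$

The last step uses $c\le1$ and $c+\frac b2=\frac b2\coth\frac b2\ge1$. By Step 1, the expected reward is $(1-\gamma)H+\gamma G_{avg}$, so

$$R=(1-\gamma)(G_{max}-H)+\gamma(G_{max}-G_{avg}).$$

Substituting (5) and $(1-\gamma)b=(K-1)\eta$ gives (3). ∎

Choosing the parameters now gives the bounds sought in [1].

**Corollary 1.** *The following hold for every assignment of rewards.*

*(a) If $\gamma\le(e-\frac52)(K-1)\eta$, then (1) holds as written.*

*(b) Let $g>0$ be any upper bound on $G_{max}$, for example $g=T$. With $\gamma=0$ and $\eta=\sqrt{\frac{2\ln K}{(K-1)g}}$,*

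$$R\le\sqrt{2g(K-1)\ln K}.$$

*(c) Let $T>\frac85(K-1)\ln K$. The parameters $\eta=\sqrt{\frac{2\ln K}{5(K-1)T}}$ and $\gamma=2(K-1)\eta$ lie in the range prescribed in [1], and they give*

$$R\le\sqrt{10\,T(K-1)\ln K}.$$

*Proof of Corollary 1.* Since $G_{avg}\ge0$, (3) gives

$$R\le\Big(\frac{(K-1)\eta}{2}+\gamma\Big)G_{max}+\frac{\ln K}{\eta}.$$

In (a), the bracket is at most $(e-2)(K-1)\eta$, and $1\le1/(1-\gamma)$. In (b) and (c), substitute the parameters and use $G_{max}\le g$ and $G_{max}\le T$, respectively. The condition on $T$ in (c) ensures $\gamma<1$. ∎

These rates are optimal up to a factor of order $\sqrt{\ln K}$, by the following explicit form of [1, Theorem 4]. The minimum with $T$ is needed because the regret never exceeds $T$.

**Theorem 2.** *For every strategy that observes at most $m$ channels per slot, some assignment of rewards gives*

$$R\ge\frac1{16}\min\Big\{T,\sqrt{\frac{KT}{2m}}\Big\}.$$

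*Proof of Theorem 2.* See the Appendix. ∎

### B. Necessity of the Exploration Term

The last term of (3) has no counterpart in (1), and it cannot be dropped.

**Proposition 1.** *Suppose channel 1 always pays 1 and all other channels always pay 0. Then, for all $\eta$ and $\gamma$, Algorithm 1 has*

$$R\ge\gamma\Big(1-\frac1K\Big)T=\gamma\,(G_{max}-G_{avg}).$$

*Consequently, (2) fails for $\gamma=1/2$ and large $T$. Also, (1) fails for large $T$ for every fixed pair with $0<\gamma\le1/4$ and $0<\eta\le\gamma/(2(K-1))$.*

*Proof of Proposition 1.* The expected regret in slot $t$ is $\mathbf E[1-p_t(1)]\ge\gamma(1-1/K)$, which proves the first claim. For $\gamma=1/2$ this gives $R\ge T/4$, whereas the bound in (2) is $O(\sqrt T)$. For the pairs in the last claim it gives $R\ge\gamma T/2\ge(K-1)\eta T$. The right side of (1) is at most $0.96\,(K-1)\eta T$ plus a term independent of $T$, because $\frac43(e-2)<0.96$. ∎

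For example, with $K=2$, $T=10^4$ and $\gamma=1/2$, the bound in (2) is below 200, while the regret is at least 2500. Taking $\eta=T^{-1/2}$ and $T\to\infty$ also shows that the last term of (3) cannot be multiplied by any constant smaller than 1.

The term is lost in [1] at the centering step. That proof discards a contribution $-\frac{\gamma}{K}\sum_j\hat x_t(j)$, which is valid for nonnegative estimates. It then reuses the resulting inequality for centered estimates, whose sum can be negative. By Corollary 1, the rate claimed in [1] is nevertheless correct once $\gamma$ is chosen suitably.

### C. Extension to Multiple Observations

To observe $m$ channels, draw in Step 3 a uniformly random $m$-element set $S_t$ of channels other than $I_t$. In Step 4, use

$$\hat x_t(j)=\frac{K-1}{m}\cdot\frac{x_t(j)}{1-p_t(j)}\,\mathbf 1\{j\in S_t\}.$$

**Corollary 2.** *This algorithm satisfies (3) with $(K-1)/m$ in place of $K-1$. In particular, $\gamma=0$ and $\eta=\sqrt{\frac{2m\ln K}{(K-1)T}}$ give*

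$$R\le\sqrt{2T\,\frac{K-1}{m}\,\ln K}.$$

*Proof of Corollary 2.* Given the past, $j\in S_t$ with probability $m(1-p_t(j))/(K-1)$, so the estimates remain unbiased. Lemma 1 allows any number of nonzero coordinates. The proof of Theorem 1 therefore applies unchanged with $b=\frac{(K-1)\eta}{m(1-\gamma)}$. Finally, substitute the parameters and use $G_{max}\le T$. ∎

The constant stated in [1, Corollary 3] is $4\sqrt{e-2}\approx3.39$. For $m=K-1$ the feedback graph is the loopless clique. Corollary 2 then shows that plain exponential weights on reward estimates attains the bound $\sqrt{2T\ln K}$ obtained by duality in [11].

## V. Comparison with Earlier Proofs

The shortest earlier route to a $\sqrt{TK\ln K}$ bound for PROLA that we know is the loopless-clique argument of [6], with the estimates scaled by $K-1$. This is also what the proof in [1] becomes once the exploration term is restored. Table I lists its steps. Both proofs also telescope $\ln W_t$ and use unbiasedness.

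**Table I: Steps of the two proofs**

| Step in [6] and [1] | In this paper |
|---|---|
| Couple $\gamma$ and $\eta$ to force $\eta\hat x_t(j)\le1$ | Not needed |
| Expand the exponential to get a second-order Hedge bound | Replaced by Lemma 1 |
| Center the estimates and check that the bound still applies | Not needed |
| Bound their variance by $\sum_j q_t(j)(1-q_t(j))\hat x_t(j)^2$ | Not needed |
| Compute the second moments of the estimates | Not needed |

The saving comes from (4), which holds on every run and is linear in the estimates, so only their means matter. For the same reason, the bound involves $G_{max}$ directly, whereas the calculation in [1] arrives at $T$. Unlike the approaches of [7]–[11], the proof needs no special estimator for a heavy action, no additional regularizer, and no minimax theorem.

## VI. Conclusions and Future Work

The regret bound of PROLA follows from the first-order analysis of Hedge once its boundedness hypothesis is weakened to $(1-q(j))z(j)\le b$. The argument corrects the original inequality, lowers its constants, and shows that the attacker needs no forced exploration.

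Our bounds hold in expectation against rewards fixed in advance, and they leave a factor of order $\sqrt{\ln K}$ between Corollary 2 and Theorem 2. It would be interesting to know whether an equally short argument gives high-probability bounds against an adaptive secondary user.

## Appendix: Proof of Theorem 2

This is the argument of Auer et al. [4], applied to observations as in [1]. We use the chain rule for relative entropy and Pinsker's inequality [13]. The latter implies that $\mathbf E_Qf-\mathbf E_Pf\le T\sqrt{\mathrm{KL}(P\|Q)/2}$ for every $f$ with values in $[0,T]$.

Let $\epsilon=\frac14\min\{1,\sqrt{K/(2mT)}\}$. In environment 0, all rewards are independent fair bits. Environment $j$ is the same, except that the bits of channel $j$ have mean $\frac12+\epsilon$. Let $\mathbf E_j$ denote expectation in environment $j$, and let $P_j$ be the joint law there of the attacker's random seed and observations. Let $N_j$ and $O_j$ count the slots in which channel $j$ is attacked and observed, respectively.

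Only observations of channel $j$ distinguish $P_j$ from $P_0$. The chain rule and $\epsilon\le\frac14$ give

$$\mathrm{KL}(P_0\|P_j)=-\tfrac12\ln(1-4\epsilon^2)\,\mathbf E_0O_j\le4\epsilon^2\,\mathbf E_0O_j .$$

Hence $\mathbf E_jN_j\le\mathbf E_0N_j+T\epsilon\sqrt{2\,\mathbf E_0O_j}$. Since $\sum_jN_j=T$ and $\sum_jO_j\le mT$, concavity of the square root gives

$$\frac1K\sum_{j=1}^K\mathbf E_jN_j\le\frac TK+T\epsilon\sqrt{\frac{2mT}{K}}\le\frac{3T}{4}.$$

Fix $j$ with $\mathbf E_jN_j\le3T/4$. Because $I_t$ is independent of $x_t$, the attacker's expected reward in environment $j$ is $T/2+\epsilon\,\mathbf E_jN_j$. On the other hand, $\mathbf E_jG_{max}\ge T/2+\epsilon T$. The regret averaged over this environment is thus at least $\epsilon T/4$, so some fixed assignment of rewards has $R\ge\epsilon T/4$. ∎
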